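# Lossless Action Transfer in Grid-World MDP's Is Undecidable

Claude

*Autonomous unpublished manuscript*

## Abstract

Action transfer speeds up reinforcement learning by discarding actions that earlier tasks did not use. Ideally it would discard the actions that no task needs, and no others. This paper shows that the ideal is out of reach in the grid world for which action transfer was introduced. We keep that world's walls, three state classes and five outcomes, fix any rational discount factor in $(0,1)$, and vary only the finite action set. It is then undecidable whether a given action is optimal at an empty cell of some map. Moreover, there is a large absolute constant $c$ such that, for every $n>c$, any algorithm that guarantees zero loss keeps at least $n-c$ of the $n$ actions in some domain where $c$ actions suffice. These lower bounds concern exactly zero loss on grid maps. Any positive loss tolerance restores computability, and for discount factors of at least $1/2$, losslessness over arbitrary task graphs can be tested by linear programming.

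## Introduction

Large action sets slow down reinforcement learning (RL), and often most of the actions are never worth taking. Sherstov and Stone (2005) proposed *action transfer* to exploit this: solve an auxiliary task, and keep only its optimal actions for later tasks. They bounded the resulting loss in terms of the dissimilarity of the tasks. They also introduced *randomized task perturbation* (RTP), which uncovers more actions by pinning random states of the auxiliary task to random values. Their testbed is a grid world in which, they report, 62% of the actions can be dropped at no cost.

The two methods err in opposite directions. Regular transfer can miss an action that a later task needs. RTP can keep an action that is optimal only for artificial values. It is natural to ask for a method that makes neither error, perhaps by building better auxiliary tasks or more realistic perturbations.

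We prove that no such method exists, even when the dynamics are known exactly. We use Sherstov and Stone's grid world and replace only its list of actions. Every task is a finite, fully observed, discounted Markov decision process (MDP), and so is easy to solve. Nevertheless, whether *some* task needs a given action is undecidable.

This paper contributes: (i) the undecidability theorem, for every fixed rational discount factor in $(0,1)$; (ii) a proof that, in the worst case, an algorithm guaranteeing zero loss discards only a constant number of actions, even when it could discard all but a constant number; and (iii) a proof that the auxiliary maps needed for zero loss obey no computable size bound. Three elementary positive results mark the limits of these lower bounds.

## Preliminaries

In the formalism of Sherstov and Stone, a *domain* gives each state class and action a reward and a distribution over *outcomes*. A *task* consists of a state set, a class for each state, and a successor for each state and outcome. We fix a rational discount factor $\gamma\in(0,1)$ and write $V^*$ and $Q^*$ for a task's optimal value functions.

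A *map* is a finite rectangle of cells. Each cell is a wall, empty, a goal, or quicksand, and there may be any number of each. Cells outside the rectangle count as walls. The outcomes are NORTH, SOUTH, EAST, WEST and STAY, and a move into a wall leaves the agent in place. Goal and quicksand cells are absorbing, with rewards $1/2$ and $-1/2$ per step. We multiply all rewards by $2(1-\gamma)$, so that these cells have values $1$ and $-1$.

**Definition 1** *A* grid domain *is a finite set $\mathcal A$ of actions. Each action $a$ has a rational reward $r_a$ and a rational distribution $t_a$ over the five outcomes, which apply in every empty cell. The tasks of the domain are all maps.*

**Definition 2** *An action is* useless *if it is not optimal at any empty cell of any map. It is* indispensable *if it is the only optimal action at some empty cell of some map. A nonempty set $\mathcal B\subseteq\mathcal A$ is* lossless *if restricting the agent to $\mathcal B$ leaves $V^*$ unchanged on every map.*

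A set is lossless exactly when it contains an optimal action for every empty cell of every map.

**Actions as affine functions** The *neighbor vector* $v=(v_\uparrow,v_\downarrow,v_\rightarrow,v_\leftarrow)$ of an empty cell $s$ lists the optimal values of its four neighbors, with $V^*(s)$ in place of a wall. Put

$$f_a(v)=\frac{r_a+\gamma\sum_{o\ne\text{STAY}}t_a(o)\,v_o}{1-\gamma\, t_a(\text{STAY})}.$$

Then $Q^*(s,a)-V^*(s)=(1-\gamma t_a(\text{STAY}))\,(f_a(v)-V^*(s))$. Hence

$$V^*(s)=\max_a f_a(v),\tag{1}$$

and the maximizers are the optimal actions.

Conversely, take any rational affine function $f=f_0+\sum_o f_ov_o$ with weights $f_o\ge0$ of total $W\le\gamma$. It equals $f_a$ for the action with $r_a=Df_0$ and $t_a(o)=Df_o/\gamma$, where $D=(1-\gamma)/(1-W)$ and STAY receives the remaining probability. We therefore specify actions as affine functions.

## Action Transfer: An Impossibility Result

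A *queue machine* is a deterministic finite control with a queue that initially holds the input. In each step it removes the first letter, changes state, and appends a word. It *halts* if it enters a designated state, distinct from its start state. Queue machines simulate Turing machines (see Kozen 1997), so we can fix one machine $M$ whose halting problem on nonempty inputs is undecidable.

The next section constructs the domains of our main theorem, and the Appendix completes the proof.

**Theorem 1** *There is an absolute constant $c$ with the following property. For each rational $\gamma\in(0,1)$ there is an algorithm that, given an input $\omega$ for $M$ and an integer $k\ge1$, outputs a grid domain $\mathcal B\cup\{a_1,\dots,a_k\}$ with $|\mathcal B|=c$ such that:*

1. *if $M$ halts on $\omega$, every $a_i$ is indispensable;*
2. *otherwise, every $a_i$ is useless.*

Taking $k=1$ shows that uselessness, indispensability and losslessness are all undecidable. In that case the maps that witness part 1 have four rows and no interior walls.

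Now define a *transfer algorithm* to be any randomized algorithm that receives a grid domain, stops with probability 1, and returns a set of actions. It may build, perturb and solve as many auxiliary maps as it likes.

**Corollary 1** *Suppose that on every grid domain a transfer algorithm returns a lossless set with probability at least $2/3$. Then for every $n>c$ there is a domain with $n$ actions, $n-c$ of them useless, on which the algorithm keeps all of those $n-c$ actions with probability above $1/2$.*

**Proof:** Take $k=n-c$, and let $p(\omega)$ be the probability that the output contains $a_1,\dots,a_k$. If $M$ halts on $\omega$, then $p(\omega)\ge2/3$. If the corollary failed, we would have $p(\omega)\le1/2$ on all other inputs. Enumerating the algorithm's coin tosses approximates $p(\omega)$ to any accuracy, which would decide halting. □

Returning all $n$ actions is always lossless, so this bound is optimal up to the additive constant $c$.

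**Corollary 2** *For every computable function $S$ there is a grid domain with $c+1$ actions and description length $\ell$ in which some indispensable action is optimal at no empty cell of any map with at most $S(\ell)$ cells.*

**Proof:** Otherwise we could decide halting by taking $k=1$ and solving all maps of that size exactly. □

## The Hard Domain

Figure 1 shows the kind of map on which an action $a_i$ is optimal. A *tape* of empty cells spells a binary word, which is recorded in the digits of their values. A *checker* below the tape tests local windows of the word. The weights of successive cells decay at different rates in the two rows, so the marked cell can compare position $n$ of the word with position $n/q$, for a constant $q$. This is enough to verify a computation.

The marked cell must also distinguish a completed computation from a faulty one, at an unknown distance. A *ruler* to its west supplies the scale for this comparison.

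```
row  2    Q   Q Q Q   G   Q Q G G Q ...
row  1    Q   G G G   .   . . . . . ...   tape (00110...)
row  0    .   . . .   *   . . . . . ...   checker
row -1    Q   G G G   G   G G Q Q G ...
              ruler
```

Figure 1: A witness map. G is a goal, Q is quicksand, and the other cells are empty. The marked cell is at $(-1,0)$.

**Self-copying sequences** We first encode computations in a form that suits the tape. Write $\sigma[i,j)$ for $\sigma_i\cdots\sigma_{j-1}$, and set $\sigma_{n/q}=0$ when $q\nmid n$.

**Lemma 1** *There are constants $q\ge6$ and $L=2q^2$, and a function $\Phi:\{0,1\}^L\to\{0,1\}$, with the following property. From $\omega$ one can compute an integer $n_0\ge L$ and any desired term of an infinite binary sequence $\sigma$ such that:*

1. *$\sigma_n=\Phi(\sigma[n-L,n))+\sigma_{n/q}$ for all $n\ge n_0$;*
2. *no $q$ consecutive terms of $\sigma$ are equal;*
3. *$\sigma$ contains $q-3$ consecutive ones if and only if $M$ halts on $\omega$.*

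For a word $u=u_0\cdots u_L$, let $e(u)=u_L-\Phi(u_0\cdots u_{L-1})$. Let $h(u)=1$ if $u$ contains $q-3$ consecutive ones, and $h(u)=0$ otherwise. Write $e_n$ and $h_n$ for the values of these functions on $\sigma[n,n+L+1)$.

**Parameters** Set

$$\beta=\gamma/4,\qquad \xi=\beta/100,\qquad \theta_0=-\xi/2,\qquad\theta_1=2\xi,\qquad\theta_2=3\xi,$$

$$\tau=\tau_0\xi^k,\qquad\lambda=\tau^3,\qquad\alpha=\lambda^q,\qquad\zeta=\tau\lambda^{2qL}.$$

Here $\tau_0>0$ is a sufficiently small rational that depends only on $\gamma$. The constants in $O(\cdot)$ and $\Theta(\cdot)$ also depend only on $\gamma$. In particular, they do not depend on $\tau$, $\omega$, $k$ or the map. For affine functions, $O(\cdot)$ applies to each coefficient.

**Templates** Every action will be within $O(\tau)$ of one of five *templates*. Each empty cell has a *type*, determined by its northern and southern neighbors. Lemma 2 in the Appendix shows that the type selects the template.

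| Type | North | South | Template |
|---|---|---|---|
| $X_0$ | quicksand | any | $\bar X_0=\theta_0$ |
| $X_1$ | goal | not goal | $\bar X_1=\theta_1+\beta(v_\uparrow-1)$ |
| $Y$ | goal | goal | $\bar Y=\theta_2+\beta(v_\uparrow-1)+\beta(v_\downarrow-1)$ |
| $Z_0$ | empty or wall | goal | $\bar Z_0=\xi(v_\uparrow-\theta_0)+\beta(v_\downarrow-1)$ |
| $Z_1$ | empty or wall | not goal | $\bar Z_1=\xi(v_\uparrow-\theta_1)$ |

A cell is *matched* if, for some $b$, it has type $Z_b$ and its northern neighbor has type $X_b$.

**Tape and ruler actions** The first three actions are

$$\bar X_0+\alpha v_\rightarrow,\qquad \bar X_1+\alpha v_\rightarrow,\qquad \bar Y+\lambda v_\leftarrow.$$

Let $F_b(x)=\theta_b+\alpha x$. For a binary word $u$ of length $n$, let $F_u=F_{u_0}\circ\cdots\circ F_{u_{n-1}}$, and call $I_u=F_u([-1,1])$ an interval of *level* $n$. Intervals of one level are disjoint, and $I_{ub}\subset I_u$.

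Put $\mu=(\theta_0+\theta_1)/2$ and $\mu_u=F_u(\mu)$. The point $\mu_u$ separates $I_{u0}$ from $I_{u1}$. Its distance from every interval of level greater than $|u|$ is at least $\xi\alpha^{|u|}$.

**Checker actions** Define

$$\psi(x)=\frac{\xi\alpha}{\lambda}\Big(x+\lambda\sum_{|u|<L}|x-\mu_u|\Big).$$

This function is piecewise linear, with positive slopes of size $\Theta(\alpha/\lambda)$. For $x\in I_b$ define

$$\Lambda_b(x)=\lambda\psi(F_b^{-1}(x))-\psi(x)=\xi(x-\theta_b)+\xi\lambda\sum_{|u|<L}|x-\mu_{bu}|-\psi(x).\tag{2}$$

For each word $u$ of length $L+1$, with first letter $b$, let $\ell_u$ be the affine function that agrees with $\Lambda_b$ on $I_u$. Add the action

$$\ell_u(v_\uparrow)+\zeta\big(e(u)+\tau h(u)\big)+\lambda v_\rightarrow+(1-b)\beta(v_\downarrow-1).$$

By (2), it equals $\bar Z_b+O(\lambda)$. There are $2^{L+1}$ such actions.

**Test actions** Define the affine function

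$$\chi(x)=\frac{F_{\sigma[0,2q)}^{-1}(x)-\theta_0/(1-\alpha)}{\theta_1-\theta_0}+\sum_{n\ge0}\lambda^n\big(e_n-\sigma_{(n+L)/q}\big).$$

The summands vanish for $n\ge n_0-L$, so the coefficients of $\chi$ are computable rationals. Let $\psi_0$ be the affine function that agrees with $\psi$ on $I_{\sigma[0,L)}$. With $x=F_1^{-1}(v_\uparrow)$, define four affine functions of $v$:

$$T=v_\rightarrow+\psi_0(x)-\zeta\chi(x),\qquad y=\frac{\theta_2}{1-\lambda}-v_\leftarrow,$$

$$G_1=F_{\sigma[0,L)}^{-1}(x),\qquad G_2=4v_\rightarrow/\xi^2.$$

Next let $w_1=\theta_0$ and $w_{i+1}=\xi(w_i-\theta_1)$. These numbers are negative, and $w_{i+1}-w_i\ge\xi^i/3$. Put $\rho_0=4\xi$, $\rho_{k+1}=2\xi$, and $\rho_i=\theta_2-w_i$ for $1\le i\le k$. Then $\rho_0>\rho_1>\dots>\rho_{k+1}$, with gaps of at least $\xi^k/3$. Define

$$P_i=2\rho_i\zeta\tau y-\rho_i^2T,\qquad f_*=\bar Z_0+\tau(v_\uparrow-\mu)+\lambda(v_\rightarrow+v_\leftarrow).$$

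The test actions are of two kinds:

- four *guards* $f_*+\delta(\pm G_j-1/2)$, for $j=1,2$;
- $k+2$ *probes* $a_i=f_*+\delta\delta'P_i$, for $0\le i\le k+1$.

Choose the rational $\delta'>0$ so that every $|\delta'P_i|\le1/4$ on $[-1,1]^4$. Then choose the rational $\delta>0$ so that every coefficient added to $f_*$ is at most $\lambda$ in absolute value.

All actions have nonnegative weights of total at most $\gamma$, so they form a grid domain. Their rewards are all negative, as in the original grid world. Let $\mathcal B$ consist of all actions except $a_1,\dots,a_k$. Its size is $c=2^{L+1}+9$.

**Notes on the construction** When $T>0$,

$$P_i=T\big(\rho^2-(\rho-\rho_i)^2\big),\qquad\text{where }\rho=\zeta\tau y/T.\tag{3}$$

So the best probe is the one whose $\rho_i$ is nearest to $\rho$. A ruler can give $y$ the size of any nonnegative integer power of $\lambda=\tau^3$, and no other nonzero size. An inner probe therefore needs $|T|=\Theta(\tau^d)$ with $d\equiv2\pmod 3$. The Appendix shows that a defect in the layout gives $d\equiv0$ and a wrong tape symbol gives $d\equiv1$. Only halting gives $d\equiv2$.

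## What Remains Possible

The following observations show which requirements cause the difficulty.

**Allowing a positive loss** Let $V_{\max}$ be the largest absolute reward divided by $1-\gamma$. Let $\mathcal B_R$ be the set of actions that are optimal at an empty cell of some map with sides at most $2R+1$.

**Proposition 1** *The set $\mathcal B_R$ is computable, contains no useless action, and loses at most $4\gamma^RV_{\max}/(1-\gamma)$ at every cell of every map.*

**Proof:** The first two claims are immediate. For the third we use horizon truncation (Kearns, Mansour, & Ng 2002). Cropping a map to radius $R$ around $s$ leaves the first $R$ steps from $s$ unchanged. It therefore changes each $Q^*(s,a)$ by at most $2\gamma^RV_{\max}$. So some $a\in\mathcal B_R$ has $Q^*(s,a)\ge V^*(s)-4\gamma^RV_{\max}$. Summing these discounted one-step losses gives the bound. □

**Allowing useless actions** A trial of RTP pins each state independently with probability $\phi$. Pinned values are uniform between the least and greatest reward divided by $1-\gamma$. The trial collects an optimal action at each unpinned state.

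**Proposition 2** *Suppose that $0<\phi<1$, that trials are solved exactly, and that the auxiliary map has an empty cell with four non-wall neighbors. With probability 1, the set collected by repeated RTP trials eventually becomes lossless.*

**Proof:** Suppose the current set is not lossless. Within the box of possible pinned values, the neighbor vectors at which it contains no maximizer of (1) form a nonempty, relatively open set. With positive probability, a trial leaves the given cell unpinned and pins its neighbors to such a vector. This adds an action, which can happen only finitely often. □

By Corollary 1, no terminating refinement of RTP can guarantee losslessness and also avoid useless actions.

**Allowing arbitrary task graphs** The abstract formalism lets any outcome, including STAY, lead to any state. With this larger family of tasks the question becomes easy.

**Proposition 3** *For rational $\gamma\in[1/2,1)$, one can test in polynomial time whether a set of actions is lossless over all finite tasks of a finite rational domain, when successors are unrestricted.*

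**Proof:** For each class, divide its best immediate reward by $1-\gamma$. Let $v^-$ and $v^+$ be the least and greatest of these numbers. Every optimal value lies in $[v^-,v^+]$.

Consider chains of states from the two extreme classes, in which all outcomes lead to the next state and the last state loops. Their values are dense in $[v^-,v^+]$, because $\gamma[0,1]$ and $1-\gamma+\gamma[0,1]$ cover $[0,1]$. Attach a separate chain to each outcome of a new state of any class. The resulting vectors of successor values are dense in the box with sides $[v^-,v^+]$.

So a set fails to be lossless exactly when, for some class, some action strictly beats the whole set somewhere in this box. That is one linear program for each class and action. □

## Related Work

The closest work is that of Sherstov and Stone (2005), whose grid world and transfer problem we use. Later methods learn priors over actions from solved tasks (Rosman & Ramamoorthy 2012), or select representative actions for families of bandits and MDP's (Zhou, Kozdoba, & Mannor 2025; Zhou & Mannor 2025). Sun *et al.* (2026) bound the loss from quantizing an action space. The guarantees in this line are approximate. Theorem 1 shows that for all maps of a grid domain they cannot be made exact without giving up nearly all of the reduction in the worst case.

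Exact elimination is classical within a single MDP (MacQueen 1967). Feng, Yin, and Yang (2019) prune actions using an approximate model of the target task. Yang (2026) studies lossless menus of first actions when a linear reward varies. In those settings the state set is fixed, whereas our maps have unbounded size.

Madani, Hanks, and Condon (2003) proved undecidability for planning under partial observability. Our tasks are fully observed. Storing words in the digits of compositions of affine contractions is a standard device. Dube (1993) used it to prove undecidability for planar iterated function systems, and it underlies the target discounted-sum problem (Boker, Henzinger, & Otop 2015). Lemma 1 is a variant of the classical idea that successor and doubling together can express computation (Robinson 1958).

The new step is to enforce such an encoding on every map through one monotone, convex Bellman equation, shared by all empty cells, and to read the result through a strict preference between actions. We know of no earlier undecidability result for action transfer.

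## Conclusion

In grid worlds with three state classes and five outcomes, no algorithm can identify the actions that some map needs. Any algorithm that guarantees zero loss must sometimes keep all but a constant number of actions when a constant number would do. A transfer method that always terminates must therefore accept either some loss or some useless actions.

Our constant $c$ is very large, and the losses in our construction are very small, as Proposition 1 requires. It remains open whether the problem is decidable for a handful of actions, or for action sets that are symmetric under rotation.

## Appendix: Proof of Theorem 1

**Proof of Lemma 1:** Add a blank letter to $M$. On a blank, or in the halting state, let $M$ keep its state and append nothing. Choose $q\ge6$ at least as large as the length of any appended word, and large enough to give the non-halting (state, letter) pairs distinct *codes* in $\{2,\dots,q-4\}$. Give every halting pair the code $q-3$.

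*The computation.* Let $J=|\omega|$. We define letters $l_i$ and states $p_j$. Put $l_J\cdots l_{2J-1}=\omega$, and let the other $l_i$ with $i<q(J+1)$ be blank. Let $p_0,\dots,p_J$ be the start state. For $j\ge J$, apply one step of $M$ to $(p_j,l_j)$. Call the new state $p_{j+1}$, and let $l_{q(j+1)}\cdots l_{q(j+2)-1}$ be the appended word padded with blanks.

By induction, until $M$ halts, the non-blank letters among $l_j,\dots,l_{q(j+1)-1}$ form its queue. So some $p_j$ is the halting state if and only if $M$ halts on $\omega$.

*The sequence.* Let $\nu_i$ be the code of $(p_{\lfloor i/q\rfloor},l_i)$. Set $\sigma_0=0$, and define *block* $i$ by

$$\sigma[qi,qi+q)=\sigma_i\;0\;1^{\nu_i}\,0^{q-2-\nu_i}.$$

For $i\ge1$ the term $\sigma_i$ lies in an earlier block, so this is well defined. Runs of zeros have length at most $q-2$. Runs of ones have length $1$ or $\nu_i$. This proves parts 2 and 3.

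*The rule.* The pattern $011$ starts exactly at the positions congruent to $1$ modulo $q$. Hence any $q+2$ consecutive terms reveal their position modulo $q$. In a window of $L$ terms, those at multiples of $q$ are themselves $2q$ consecutive terms of $\sigma$. So the window reveals its position modulo $q^2$.

Call blocks $qj,\dots,qj+q-1$ *group* $j$, and put $n_0=q^2(J+1)$. Each $n\ge n_0$ lies in a group $j+1$ with $j\ge J$, and $\sigma[n-L,n)$ contains all of group $j$. If the codes in group $j$ are $q-3$, so are those in group $j+1$. Otherwise they reveal $p_j$. The first terms of the blocks in group $j$ then spell block $j$, whose code is non-halting and reveals $l_j$. In either case the window determines all codes in group $j+1$.

This decoding does not depend on $\omega$. Let $\Phi$ return the decoded value of $\sigma_n$ if $q\nmid n$, and return $0$ if $q\mid n$ or decoding fails. Part 1 follows. □

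**Lemma 2** *On every map:*

1. *Every optimal action at an empty cell has the template of the cell's type.*
2. *Cells of types $X_0,X_1,Y$ have values $\theta_0,\theta_1,\theta_2$, respectively, up to $O(\tau)$. A cell of type $Z_b$ has value $\xi(v_\uparrow-\theta_b)+O(\tau)$, which is at most $5\xi^2$ in absolute value.*
3. *Matched cells have value $O(\tau)$. Every other non-wall cell has $|V^*|\ge\xi^2/4$.*
4. *At a $Z_0$ cell directly below an $X_0$ cell, only checker actions are optimal. At a $Z_0$ cell directly below an $X_1$ cell, only test actions are optimal.*

**Proof:** The function $\max_af_a$ maps $[-1,1]^4$ into $[-\xi,4\xi]$. Since (1) is a contraction, every empty cell has its value in that range. So a term $\beta(v_o-1)$ is $0$ if neighbor $o$ is a goal, and at most $-99\xi$ otherwise.

If the northern neighbor is a goal, both $Z$ templates are below $1.1\xi$. Then $\bar Y=3\xi$ wins if the southern neighbor is a goal, and $\bar X_1=2\xi$ wins otherwise.

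If the northern neighbor is quicksand, every template other than $\bar X_0=-\xi/2$ is below $-0.9\xi$.

In the remaining case, $|\xi(v_\uparrow-\theta_b)|\le4.5\xi^2$ for both $b$, so a $Z$ template wins. If the southern neighbor is a goal, then $\bar Z_0-\bar Z_1=2.5\xi^2$. Otherwise $\bar Z_1$ wins.

All these margins exceed $\xi^2$, which proves parts 1 and 2. By part 2, an unmatched $Z_b$ cell has $|v_\uparrow-\theta_b|\ge\xi/3$. This holds below a wall too, where $v_\uparrow$ is the cell's own value. Part 3 follows.

For part 4, the relevant checker actions equal $\bar Z_0+O(\lambda)$, while the test actions equal $\bar Z_0+\tau(v_\uparrow-\mu)+O(\lambda)$. We have $v_\uparrow-\mu\le-\xi$ below an $X_0$ cell, and $v_\uparrow-\mu\ge\xi$ below an $X_1$ cell. □

**Lemma 3** *Suppose that a cell $s$ begins an eastward run of exactly $j\ge1$ cells of type $X_b$. If the run ends at a wall, then $V^*(s)=\theta_b/(1-\alpha)$. Otherwise $|V^*(s)-\theta_b/(1-\alpha)|=\Theta(\alpha^j)$. The same holds for westward runs of type $Y$, with $\theta_2$ and $\lambda$ in place of $\theta_b$ and $\alpha$.*

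**Proof:** Each cell in the run has value $F_b(v_\rightarrow)$. The map $F_b$ multiplies the distance to its fixed point $\theta_b/(1-\alpha)$ by $\alpha$. Before a wall, the last cell's value is that fixed point. Otherwise the cell after the run has a value at distance $\Theta(1)$ from it, by Lemma 2. The argument for $Y$ is identical. □

**Lemma 4** *There is a function $g:I_0\cup I_1\to[-2\zeta,2\zeta]$, equal to $\zeta(e(u)+\tau h(u))$ on each interval $I_u$ of level $L+1$, such that every matched cell $s$ of type $Z_b$ satisfies*

$$V^*(s)+\psi(v_\uparrow)=g(v_\uparrow)+\lambda\big(v_\rightarrow+\psi(F_b^{-1}(v_\uparrow))\big).$$

**Proof:** By (2), the slope of $\Lambda_b$ on $I_b$ changes only at the points $\mu_{bu}$ with $|u|<L$. At each of them it increases by at least $2\xi(\lambda-\alpha)\ge\xi\lambda$. These $2^L-1$ points separate the $2^L$ intervals of level $L+1$ in $I_b$. Hence $\Lambda_b=\max_u\ell_u$ on $I_b$, where $u$ ranges over the words of length $L+1$ that start with $b$.

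Each of these intervals $I_u$ is at distance at least $\xi\alpha^L$ from the breakpoints. So on $I_u$, the piece $\ell_u$ exceeds every other piece by at least $\xi^2\lambda\alpha^L>4\zeta$. On $I_b$, define

$$g=\max_u\big(\ell_u+\zeta(e(u)+\tau h(u))\big)-\Lambda_b.$$

The added constants are at most $2\zeta$ in absolute value, so $g$ has the stated range and values.

At a matched $Z_b$ cell we have $v_\uparrow\in I_b$, and Lemma 2 gives $V^*(s)=\Lambda_b(v_\uparrow)+g(v_\uparrow)+\lambda v_\rightarrow$. Substituting the definition of $\Lambda_b$ completes the proof. □

Both parts of the theorem use the following setting. Cell $(-1,0)$ is empty, cell $(-1,1)$ has type $X_1$, and cells $(0,0),\dots,(m-1,0)$ are matched, where $m\ge1$. For $n<m$, let $z_n$ and $x_n$ be the values of $(n,0)$ and $(n,1)$, and let $X_{b_n}$ be the type of $(n,1)$. Let $z_m$ and $x_m$ be the entries $v_\rightarrow$ of $(m-1,0)$ and $(m-1,1)$. Then $x_n=F_{b_n}(x_{n+1})$ for $n<m$, and cell $(-1,0)$ has $v_\uparrow=F_1(x_0)$.

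**Lemma 5** *In this setting, suppose that $0\le N\le m$, that $x_0\in I_{\sigma[0,N+L)}$, and that $h_n=0$ for all $n<N$. Then at $(-1,0)$,*

$$T=U+\lambda^mR,\qquad\text{where } R=z_m+\psi(x_m)\text{ and }U=O(\zeta\lambda^N).$$

*If $N<m$, then more precisely $U=\lambda^N(g(x_N)-\zeta e_N)+O(\zeta\lambda^{N+1})$.*

**Proof:** Since $x_0\in I_{\sigma[0,L)}$, we have $T=z_0+\psi(x_0)-\zeta\chi(x_0)$. Applying Lemma 4 to the $m$ matched cells gives $T=U+\lambda^mR$ with

$$U=\sum_{n<m}\lambda^ng(x_n)-\zeta\chi(x_0).$$

The fraction in the definition of $\chi(x_0)$ equals

$$\sum_{j\ge0}\alpha^j\sigma_{2q+j}+O(\alpha^{N+L-2q})=\sum_{n\ge0}\lambda^n\sigma_{(n+L)/q}+O(\lambda^{N+1}).$$

Therefore $\chi(x_0)=\sum_{n\le N}\lambda^ne_n+O(\lambda^{N+1})$.

For $n<N$ we have $x_n\in I_{\sigma[n,n+L+1)}$, so $g(x_n)=\zeta e_n$. These terms cancel in $U$. Both estimates now follow from $|g|\le2\zeta$. □

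**The halting case** Let $N$ be least with $h_N=1$, and put $m=N+2qL+2$. Fix $i\in\{1,\dots,k\}$. Build a map with columns $-N-2,\dots,m$ and rows $-1,\dots,\max(2,i)$. All cells are quicksand except the following.

- For $0\le n<m$, cells $(n,0)$ and $(n,1)$ are empty. There is a goal at $(n,2)$ if $\sigma_n=1$, and at $(n,-1)$ if $\sigma_n=0$.
- Cells $(-1,0)$ and $(-1,1)$ are empty, and $(-1,-1)$ and $(-1,2)$ are goals.
- In the $N$ columns $-N-1,\dots,-2$, row $0$ is empty and rows $\pm1$ are goals.
- In column $-N-2$, rows $0,\dots,i-1$ are empty.

Lemma 5 applies, with $g(x_N)=\zeta(e_N+\tau)$ and $\lambda^mR=O(\zeta\lambda^{N+1})$. So at $(-1,0)$,

$$T=\zeta\tau\lambda^N(1+O(\tau)).$$

In column $-N-2$, the top empty cell has type $X_0$ and the others have type $Z_1$. By Lemma 2, the bottom one has value $w_i+O(\tau)$. The constant is independent of $i$ because the errors contract by a factor $\xi$ at each step. The $N$ empty cells between this cell and $(-1,0)$ have type $Y$, so $y=\lambda^N(\rho_i+O(\tau))$.

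Thus $\rho=\rho_i+O(\tau)$ in (3). Since $\tau=\tau_0\xi^k$, the probe $a_i$ strictly beats every other probe. Also $|G_1|=|x_L|\le4\xi$ and $G_2=O(\tau)$, so every probe strictly beats every guard. By Lemma 2(4), $a_i$ is the only optimal action at $(-1,0)$. This proves part 1.

**The non-halting case** Now $h_n=0$ for all $n$. Suppose for contradiction that some $a_i$ with $1\le i\le k$ is optimal at an empty cell of some map. Choose coordinates that place this cell at $(-1,0)$.

*Step 1: the layout begins correctly.* The cell has type $Z_0$ by Lemma 2. No guard beats $a_i$, so $|G_1|,|G_2|\le3/4$.

The bound on $G_1$ gives $v_\uparrow\in I_{1\sigma[0,L)}$. Hence $(-1,1)$ has type $X_1$, and $(-1,0)$ is unmatched. The bound on $G_2$ shows that $v_\rightarrow$ is the value of a matched cell. So $(0,0)$ is not a wall, and it is matched.

Let $m$ be the number of consecutive matched cells running east from $(0,0)$. We are in the setting of Lemma 5, and $x_0\in I_{\sigma[0,L)}$. Let $N\le m$ be largest with $x_0\in I_{\sigma[0,N+L)}$.

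*Step 2: the end of the checker.* If $(m,0)$ is not a wall, it is unmatched, so $|R|=\Theta(1)$.

If $(m,0)$ is a wall, then $z_m=z_{m-1}$, and Lemma 4 gives

$$(1-\lambda)R=\psi(x_m)-\psi(x_{m-1})+g(x_{m-1}).$$

Let $b=b_{m-1}$, and let $j$ be the length of the eastward run of $X_b$ cells from $(m-1,1)$. We have

$$x_m-x_{m-1}=(1/\alpha-1)\Big(x_{m-1}-\frac{\theta_b}{1-\alpha}\Big).$$

By Lemma 3 and the slope bound on $\psi$, the quantity $|\psi(x_m)-\psi(x_{m-1})|$ is $0$ if the run ends at a wall, and $\Theta(\lambda^{qj-1})$ otherwise.

Say that a quantity has *order* $d$ if its absolute value is $\Theta(\tau^d)$. In all cases,

$$\lambda^mR=R'+O(\zeta\lambda^m),\tag{4}$$

where $R'$ is zero or has an order divisible by $3$.

*Step 3: $T$ has an order congruent to $0$ or $1$ modulo $3$.* There are two cases.

Case A: $N<m$, and $x_N\in I_u$ for some $u$ of length $L+1$. By the maximality of $N$, the word $u$ is $\sigma[N,N+L+1)$ with its last letter flipped. So $e(u)=e_N\pm1$, and Lemma 5 gives $U=\pm\zeta\lambda^N(1+O(\tau))$. This has an order congruent to $1$, and it absorbs the error term in (4). It cannot cancel against $R'$, which is zero or has a different order. The claim follows.

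Case B: Case A does not hold. Either $N=m$, or $x_N\in I_{b_N\cdots b_{m-1}}$ lies in no interval of level $L+1$. Either way $N\ge m-L$. Hence

$$T=R'+O(\zeta\lambda^{m-L})=R'+O(\tau\lambda^{m+L}).$$

If $(m,0)$ is not a wall, then $|R'|=\Theta(\lambda^m)$, and the claim follows.

If $(m,0)$ is a wall, suppose that the run in Step 2 ends at a wall or has $j\ge q$. Then $x_0\in I_u$ for $u=b_0\cdots b_{m-2}b^q$. By Lemma 1(2), $u$ is not a prefix of $\sigma$. Since also $x_0\in I_{\sigma[0,N+L)}$, we must have $|u|=m+q-1>N+L$. But then $N<m$ and $x_N$ lies in an interval of level $L+1$, which is Case A.

So $j<q$, and the run does not end at a wall. Thus $|R'|=\Theta(\lambda^{m+qj-1})$ with $qj-1<L$, and the claim follows again.

*Step 4: the contradiction.* Step 3 shows that $T\ne0$. If $T<0$, then $P_i$ is a strictly convex function of $\rho_i$, so $a_0$ or $a_{k+1}$ strictly beats $a_i$. Hence $T>0$.

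Because $a_i$ is at least as good as both $a_0$ and $a_{k+1}$, equation (3) gives

$$2\xi<\zeta\tau y/T<4\xi.$$

In particular $y>0$. If the western neighbor has type $Y$, Lemma 3 shows that $y$ has an order divisible by $3$. Otherwise $y$ has order $0$, by Lemma 2. Since $\zeta\tau=\tau^{6qL+2}$, it follows that $T$ has an order congruent to $2$ modulo $3$.

All implied constants depend only on $\gamma$, so for small enough $\tau_0$ this contradicts Step 3. Therefore $a_1,\dots,a_k$ are useless, which proves part 2. □
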